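# A Class of Covariance-Adapting Evolution Strategies That Is Globally Convergent under Constraints without a Density Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diouane, Gratton, and Vicente proved that evolution strategies with sufficient decrease reach Clarke stationary points under unrelaxable constraints, provided that the refining directions of the run are dense. We replace this hypothesis by a problem-independent, one-step condition on the covariance update. A modified rank-$\mu$ update with a small constant learning rate satisfies the condition for all population sizes $\lambda>\mu\ge2$. All samples come from the adapted Gaussian distribution, whose covariance is bounded from above but not from below.

With a scalar damping of the steps, almost surely every feasible limit point is Clarke stationary, provided that the objective is Lipschitz near it and its hypertangent cone is nonempty. This holds with sufficient decrease and with simple decrease. Without damping, almost surely some limit point is Clarke stationary, provided that sufficient decrease is used, the iterates are bounded, the feasible set is closed, and the two regularity conditions hold throughout it. Examples show that the density hypothesis can fail almost surely for these algorithms, and that convergence can fail without the cross term that we add to the update.

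**Keywords:** Evolution strategies, covariance matrix adaptation, constrained optimization, global convergence, Clarke stationarity, extreme barrier function, projection.

## 1 Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega\subset\mathbb R^n, \tag{1}$$

where $\Omega$ and $f:\Omega\to\mathbb R$ are Borel measurable. Derivatives are not available, and $f$ cannot be evaluated at infeasible points. Neither convexity nor smoothness is assumed.

An evolution strategy (ES) samples $\lambda$ offspring around the current point, recombines the best $\mu$, and adapts its sampling distribution. Diouane, Gratton, and Vicente added a sufficient decrease test to this scheme [5] and extended it to problem (1) in [6]. Their main result [6, Theorem 2.1] concerns the limit $x_*$ of a subsequence of unsuccessful iterates with vanishing step sizes. It assumes that $f$ is Lipschitz near $x_*$, that the hypertangent cone at $x_*$ is nonempty, and that the lengths of the recombined directions obey two conditions. It concludes that $x_*$ is Clarke stationary *if the limits of the normalized recombined directions (the refining directions) are dense in the unit sphere*.

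Density is a property of the run, and it is not verified in [6] for the covariance matrix adaptation (CMA) used in the experiments. Indeed, CMA is designed to make the distribution very anisotropic. Nor does randomness alone guarantee convergence: probabilistic direct search can fail with positive probability on convex functions [14].

The conditioning of the covariance is a recurring obstacle in ES theory. The analyses in [8, 9] cover nonconvex functions but use isotropic sampling. Akimoto, Auger, Glasmachers, and Morinaga [1] allow adaptation with a bounded condition number. Without such a bound, convergence has been proved for convex quadratics and their increasing transformations [7, 10]. The recent result of Kimura and Akimoto [15] on the convergence of the mean needs a conditioning hypothesis even on quadratics.

Another approach is to evaluate additional points that do not come from the adapted distribution. The covering step of [2] and the exploration step of [11] do this, and under their own assumptions they yield optimality conditions stronger than Clarke's. They leave open whether the adaptation itself can be trusted.

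In this paper we show that a suitable covariance update repairs its own degeneracy near nonstationary points. Near such a point, the extreme barrier function is monotone along an open cone of directions. We construct an update that, on average, lengthens the sampling ellipsoid along *every* direction of monotonicity, whatever the function does in the other directions.

Our main result, Theorem 2.1, removes the density hypothesis and the two length conditions from [6, Theorem 2.1]. It covers all limit points satisfying the same local regularity assumptions, and it also allows simple decrease. In exchange, the sampling must be Gaussian with an update satisfying Assumption 2.1. In addition, the clipping of direction lengths in [6] is replaced by an upper bound on the covariance and a scalar damping of the steps. Theorem 2.2 describes what remains true without damping. To our knowledge, these are the first stationarity results on general Lipschitz problems for an ES that samples only from an adapted Gaussian with no bound on its condition number. They do not cover the default CMA-ES.

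Section 2 presents the algorithms and the convergence theory. Section 3 constructs the update, Section 4 gives two examples, and Section 5 concludes. Norms are Euclidean or spectral, and $B(x;r)$ denotes a closed ball.

## 2 Covariance-adapting evolution strategies for constrained optimization

The extreme barrier function $f_\Omega$ equals $f$ on $\Omega$ and $+\infty$ elsewhere. A forcing function is a positive nondecreasing function $\rho$ on $(0,\infty)$ with $\rho(t)/t\to0$ as $t\downarrow0$.

We treat the barrier and projection approaches of [6] together, through a Borel map $\Phi:\mathbb R^n\to\mathbb R^n$ such that

$$\|\Phi(y)-x\|\le L\|y-x\|\qquad\text{for all }x\in\Omega,\ y\in\mathbb R^n. \tag{2}$$

Such a map fixes every feasible point. The identity gives the barrier approach. A Borel nearest-point map onto a closed $\Omega$, in any norm, satisfies (2) and gives the projection approach.

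To *rank* vectors $z^1,\dots,z^\lambda$ by a function $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, we draw independent uniform labels $\xi^i\in[0,1]$ and sort the pairs $(F(z^i),\xi^i)$ in increasing lexicographic order. The ranked vectors are written $z^{(1)},\dots,z^{(\lambda)}$. An *update rule* is a Borel map $\mathsf P$ from $(\mathbb R^n)^\lambda$ to the symmetric positive definite matrices.

**Algorithm 2.1 A class of covariance-adapting ES's**

**Initialization:** Choose integers $\lambda\ge\mu\ge1$, nonnegative weights $\omega^1,\dots,\omega^\mu$ summing to one, $\beta\in(0,1)$, and $\bar\sigma>0$. Let $\rho$ be a forcing function or $\rho\equiv0$. Choose $x_0\in\Omega$, $\sigma_0>0$, and $0\prec C_0\preceq\bar\sigma^2I$.

**For** $k=0,1,\dots$:

1. **Offspring Generation:** Set
$$\sigma_k^{\rm ES}=\sqrt{\operatorname{tr}C_k},\qquad \Gamma_k=1+\ln\big(\bar\sigma^2\|C_k^{-1}\|\big).$$
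Let $s_k=\min\{\sigma_k,\bar\sigma/\Gamma_k^2\}$ (*damped version*) or $s_k=\sigma_k$ (*undamped version*). Draw independent $z_k^1,\dots,z_k^\lambda\sim N(0,I)$ and put
$$d_k^i=C_k^{1/2}z_k^i/\sigma_k^{\rm ES},\qquad y_k^i=x_k+s_kd_k^i.$$

2. **Parent Selection:** Rank the points $\Phi(y_k^i)$ by $f_\Omega$. Let $x_{k+1}^{trial}$ be the mean of the best $\mu$, with weights $\omega^1,\dots,\omega^\mu$.

3. **Imposing Decrease:** If $f_\Omega(x_{k+1}^{trial})\le f(x_k)-\rho(\sigma_k)$, the iteration is successful: set $x_{k+1}=x_{k+1}^{trial}$ and $\sigma_{k+1}=\max\{\sigma_k,\sigma_k^{\rm ES}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\beta\sigma_k$.

4. **ES Updates:** Rank the $z_k^i$ by the values $f_\Omega(y_k^i)$ and set
$$P_k=\mathsf P\big(z_k^{(1)},\dots,z_k^{(\lambda)}\big),\qquad \hat C_{k+1}=C_k^{1/2}P_k^{-1}C_k^{1/2}.$$
Obtain $C_{k+1}$ from $\hat C_{k+1}$ by lowering to $\bar\sigma^2$ the eigenvalues that exceed $\bar\sigma^2$.

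Steps 2 and 3 are taken from [6, Algorithm 2.1]. Step 4 needs no additional evaluation of $f$. The damping multiplies all directions by the same scalar, so it does not change the shape of the distribution. It is active only when the smallest eigenvalue of $C_k$ is below $\bar\sigma^2\exp(1-\sqrt{\bar\sigma/\sigma_k})$.

We say that $F$ is *nonincreasing along* $u$ if $F(z+tu)\le F(z)$ for all $z$ and all $t\ge0$. The following condition takes the place of density. It does not involve $f$, $\Omega$, or the iterates.

**Assumption 2.1** *The norm $\|\mathsf P(z^1,\dots,z^\lambda)\|$ is bounded by a polynomial in $\max_i\|z^i\|$. Moreover, there are $\eta\in(0,1)$ and $\bar\eta>0$ with the following property. Rank $\lambda$ independent standard Gaussian vectors by any Borel function $F$, and let $P=\mathsf P(z^{(1)},\dots,z^{(\lambda)})$. Then, for every unit vector $u$, one has $\mathbb E[u^\top Pu]\le1+\bar\eta$, and*

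$$\mathbb E[u^\top Pu]\le1-\eta\qquad\text{if $F$ is nonincreasing along $u$.} \tag{3}$$

Assumption 2.1 is in force throughout this section.

The triples $(x_k,\sigma_k,C_k)$ form a Markov chain whose states satisfy $\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,\sqrt n\,\bar\sigma\}$. We keep $\sigma_{\max}$ fixed when the chain is restarted from another state. We write $\mathcal F_k$ for the history before iteration $k$ and $\mathbb E_k$ for expectation given $\mathcal F_k$.

Step 4 gives

$$C_{k+1}^{-1}\preceq\hat C_{k+1}^{-1}+\bar\sigma^{-2}I,\qquad 1\le\Gamma_{k+1}\le\Gamma_k+\ln\max\{1,\|P_k\|\}. \tag{4}$$

By (2), $\|x_{k+1}-x_k\|\le Ls_k\max_i\|d_k^i\|$. Since $\mathbb E_k\|d_k^i\|^2=1$ and $\operatorname{tr}C_k\ge1/\|C_k^{-1}\|$, we also have

$$\mathbb E_k\|x_{k+1}-x_k\|\le L\sqrt\lambda\,s_k,\qquad \sigma_k^{\rm ES}\ge\bar\sigma e^{-\Gamma_k/2}. \tag{5}$$

Our notion of stationarity is that of [3, 6].

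**Definition 2.1** *The hypertangent cone $T_\Omega^H(x)$ at $x\in\Omega$ consists of the vectors $v$ for which there is an $\epsilon>0$ such that $y+tw\in\Omega$ whenever $y\in\Omega\cap B(x;\epsilon)$, $w\in B(v;\epsilon)$, and $0<t<\epsilon$.*

Suppose that $f$ is Lipschitz near $x$ and $T_\Omega^H(x)\ne\emptyset$. For $v\in T_\Omega^H(x)$, the Clarke–Jahn derivative is

$$f^\circ(x;v)=\limsup_{y\to x,\ y\in\Omega,\ t\downarrow0}\frac{f(y+tv)-f(y)}t.$$

It extends by continuity to the closure of $T_\Omega^H(x)$, which is the Clarke tangent cone [3]. The point $x$ is *Clarke stationary* if $f^\circ(x;\cdot)\ge0$ on that cone or, equivalently, on $T_\Omega^H(x)$.

**Definition 2.2** *A point $\bar x\in\Omega$ is a descent point if $f$ is Lipschitz near $\bar x$ and $f^\circ(\bar x;v)<0$ for some $v\in T_\Omega^H(\bar x)$.*

The first lemma is standard.

**Lemma 2.1** *For every descent point $\bar x$ there are a unit vector $v$ and $r\in(0,1/2]$ such that $f$ is bounded on $\Omega\cap B(\bar x;r)$ and*

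$$y+tw\in\Omega,\qquad f(y+tw)\le f(y)-rt \tag{6}$$

*for all $y\in\Omega\cap B(\bar x;r)$, $w\in B(v;r)$, and $0<t\le r$.*

**Proof.** By positive homogeneity, there is a unit hypertangent vector $v$ with $f^\circ(\bar x;v)=-3\delta<0$. Let $\nu$ be a Lipschitz constant of $f$ near $\bar x$. For small $r$, the points $y+tv$ and $y+tw$ are feasible, and

$$f(y+tw)\le f(y+tv)+\nu rt\le f(y)-2\delta t+\nu rt.$$

It remains to reduce $r$ so that $r\le\delta$ and $\nu r\le\delta$. ■

In the next two lemmas, $\bar x$, $v$, and $r$ are as in Lemma 2.1. Constants may depend on them and on the parameters of the algorithm, but not on the current state. In particular, the following estimate holds however degenerate $C_k$ is.

**Lemma 2.2** *There is a constant $c$ such that, if $x_k\in B(\bar x;r/8)$ and $w\in B(v;r)$, then*

$$\mathbb E_k\big[w^\top\hat C_{k+1}^{-1}w\big]\le(1-\eta+cs_k)\,w^\top C_k^{-1}w.$$

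**Proof.** Let $O$ be the open ball with center $\bar x$ and radius $r/4$. If $y$ and $y+tw$ lie in $O$ with $t>0$, then $t<r$, because $\|w\|\ge1/2$. Hence (6) shows that $f_\Omega$ is nonincreasing along $w$ within $O$. With $\inf\emptyset=+\infty$, define the Borel function

$$\tilde f(y)=\inf\{f_\Omega(y-tw):\ t\in\mathbb Q,\ t\ge0,\ y-tw\in O\}.$$

Follow a line in the direction $w$. Then $\tilde f$ equals $+\infty$ until the line enters $O$, equals $f_\Omega$ in $O$, and afterwards equals the infimum of $f_\Omega$ over the chord. Thus $\tilde f$ is nonincreasing along $w$ on all of $\mathbb R^n$.

Put $u=C_k^{-1/2}w/\|C_k^{-1/2}w\|$, so that

$$w^\top\hat C_{k+1}^{-1}w=(u^\top P_ku)\,w^\top C_k^{-1}w.$$

The function $F(z)=\tilde f(x_k+s_kC_k^{1/2}z/\sigma_k^{\rm ES})$ is nonincreasing along $u$. Let $\tilde P$ be the matrix obtained by ranking the same vectors, with the same labels, by $F$. By (3), $\mathbb E_k[u^\top\tilde Pu]\le1-\eta$.

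We have $P_k=\tilde P$ unless $s_k\|d_k^i\|\ge r/8$ for some $i$. By Markov's inequality, this event has probability at most $64\lambda s_k^2/r^2$. The Cauchy–Schwarz inequality now gives

$$\mathbb E_k[u^\top P_ku]\le1-\eta+\big(\mathbb E_k\|P_k\|^2\big)^{1/2}\,8\sqrt\lambda\,s_k/r.$$

The polynomial bound in Assumption 2.1 bounds $\mathbb E_k\|P_k\|^2$ uniformly. ■

Fix $t_0\in(0,r/4]$ such that $\rho(t)\le rt$ for $0<t\le t_0$. Put $\ell_k=\min\{s_k,t_0\}$, and let $\mathcal A_k$ be the event that $y_k^i\in x_k+\ell_kB(v;r)$ for all $i$.

**Lemma 2.3** *For every $M\ge1$ there are $p_M>0$ and $M'\ge1$ with the following property. If $x_k\in B(\bar x;r)$ and $\Gamma_k\le M$, then $\mathbb P(\mathcal A_k\mid\mathcal F_k)\ge p_M$, and on $\mathcal A_k$*

$$f_\Omega(x_{k+1}^{trial})\le f(x_k)-r\ell_k,\qquad\|x_{k+1}-x_k\|\le r/2,\qquad\Gamma_{k+1}\le M'.$$

*In particular, on $\mathcal A_k$ the iteration is successful if $\rho\equiv0$ or if $s_k=\sigma_k\le t_0$.*

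**Proof.** The covariance of $d_k^i$ has its eigenvalues in $[e^{-M}/n,1]$. The density of $d_k^i$ on $B(0;2)$ therefore has a positive lower bound depending only on $M$ and $n$. The event $\mathcal A_k$ asks each $d_k^i$ to lie in a ball that is contained in $B(0;2)$ and has radius at least $r\min\{1,t_0/\sigma_{\max}\}$. This gives $p_M$.

On $\mathcal A_k$ all offspring are feasible by (6), so $\Phi$ fixes them. Hence $x_{k+1}^{trial}=x_k+\ell_kw$ for some $w\in B(v;r)$, and the first two bounds follow. Also $\|z_k^i\|^2\le4ne^M$ on $\mathcal A_k$. This bounds $\|P_k\|$, and (4) gives $M'$. ■

### 2.1 Asymptotic results when the steps are damped

The main theorem needs no boundedness of the iterates, and no regularity of the problem away from the limit point in question.

**Theorem 2.1** *Consider the damped version of Algorithm 2.1 under Assumption 2.1, where $\rho$ is a forcing function or $\rho\equiv0$. With probability one, every limit point $x_*\in\Omega$ of $\{x_k\}$ such that $f$ is Lipschitz near $x_*$ and $T_\Omega^H(x_*)\ne\emptyset$ is Clarke stationary.*

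**Proof.** Fix a descent point $\bar x$, with $v$ and $r$ as in Lemma 2.1. We will show that almost surely the ball $B(\bar x;r/16)$ is visited only finitely often. This suffices, because the interiors of countably many such balls cover all descent points.

*Part 1: the covariance recovers before the iterates leave.* We claim that there is an $M$ with the following property. From any state with $x_0\in B(\bar x;r/16)$, the chain reaches, with probability at least $1/2$, a state with $x_k\in B(\bar x;r/8)$ and $\Gamma_k\le M$.

Choose a basis $w_1,\dots,w_n$ of $\mathbb R^n$ inside $B(v;r)$. Let $Q$ be the multiple of $\sum_jw_jw_j^\top$ with trace $\bar\sigma^2$, and let $V_k=\operatorname{tr}(QC_k^{-1})$. Since $Q\succ0$, there is a $q>0$ such that

$$qe^{\Gamma_k}\le V_k\le e^{\Gamma_k-1}. \tag{7}$$

Let $\tau$ be the first $k$ for which $\Gamma_k\le M$ or $x_k\notin B(\bar x;r/8)$. For $k<\tau$, Lemma 2.2 and (4) give

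$$\mathbb E_kV_{k+1}\le(1-\eta+c\bar\sigma/M^2)V_k+1.$$

Take $M$ so large that $c\bar\sigma/M^2\le\eta/4$ and $qe^M\ge4/\eta$. Then

$$V_k\ge4\quad\text{and}\quad\mathbb E_kV_{k+1}\le(1-\eta/2)V_k\qquad\text{for }k<\tau. \tag{8}$$

It follows that $\mathbb P(\tau>k)\le(1-\eta/2)^kV_0$, so $\tau$ is almost surely finite.

To bound the distance traveled independently of $V_0$, we use the function $g(t)=1-(\ln(e+t))^{-1/2}$. It is increasing and concave on $[0,\infty)$, with values in $[0,1)$. For $k<\tau$, (7) and (8) imply $\ln(e+V_k)\le\ln(2V_k)\le\Gamma_k$. Hence

$$V_kg'(V_k)=\frac{V_k}{2(e+V_k)(\ln(e+V_k))^{3/2}}\ge\frac14\Gamma_k^{-3/2}.$$

Concavity and (8) then yield

$$\mathbb E_kg(V_{k+1})\le g(V_k)-\frac\eta8\Gamma_k^{-3/2}\qquad\text{for }k<\tau.$$

Summing gives $\mathbb E\sum_{k<\tau}\Gamma_k^{-3/2}\le8/\eta$. Since $s_k\le\bar\sigma\Gamma_k^{-2}$ and $\Gamma_k>M$ for $k<\tau$, we obtain from (5)

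$$\mathbb E\sum_{k<\tau}\|x_{k+1}-x_k\|\le\frac{8L\sqrt\lambda\,\bar\sigma}{\eta\sqrt M}.$$

Increase $M$ until the right-hand side is at most $r/32$. By Markov's inequality, $x_\tau\in B(\bar x;r/8)$ with probability at least $1/2$. In that case $\Gamma_\tau\le M$, which proves the claim.

*Part 2: a recovered covariance produces a fixed decrease.* We claim that for every $M\ge1$ there are $p,\delta>0$ with the following property. From any state with $x_0\in B(\bar x;r/2)$ and $\Gamma_0\le M$, with probability at least $p$ some iteration decreases $f$ by at least $\delta$.

Suppose first that $\rho\equiv0$. On $\mathcal A_0$, Lemma 2.3 and (5) give

$$x_1\in B(\bar x;r),\qquad\Gamma_1\le M',\qquad\sigma_1\ge\bar\sigma e^{-M/2}.$$

These inequalities bound $\ell_1$ from below by a positive constant. The event $\mathcal A_0\cap\mathcal A_1$ has probability at least $p_Mp_{M'}$, and on it the second iteration decreases $f$ by at least $r\ell_1$.

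Suppose now that $\rho$ is a forcing function. Let $c_0$ bound $\ln\max\{1,\|\mathsf P\|\}$ on the set $\{\max_i\|z^i\|\le1\}$. Choose an integer $N\ge1$ such that, with $M_1=M+c_0N$,

$$\beta^N\sigma_{\max}\le t(M):=\min\{t_0,\bar\sigma/M_1^2\}.$$

A *round* starts at a state with $x\in B(\bar x;r)$ and $\Gamma\le M$, and ends at the first success. Call it *favorable* if both of the following hold:

- $\max_i\|z_k^i\|\le1$ at each of its iterations with $\sigma_k>t(M)$;
- $\mathcal A_k$ occurs at its first iteration with $\sigma_k\le t(M)$, if there is one.

A round has at most $N$ iterations of the first kind. If the first requirement is met and an iteration of the second kind is reached, then $\Gamma_k\le M_1$ by (4). Thus $s_k=\sigma_k\le t_0$, and Lemma 2.3 shows that $\mathcal A_k$ ends the round. Consequently, a round is favorable with probability at least $\mathbb P(\max_i\|z^i\|\le1)^Np_{M_1}$. The success that ends a favorable round has a step size no smaller than the minimum of $\beta t(M)$ and the initial step size of the round.

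Suppose that the first round is favorable. If it ends with a step size above $t(M)$, then $f$ decreases by at least $\rho(t(M))$. Otherwise, Lemma 2.3 and (5) show that the next state satisfies

$$x\in B(\bar x;r),\qquad\Gamma\le M_1',\qquad\sigma\ge\bar\sigma e^{-M_1/2}.$$

A second favorable round, defined with $M_1'$ in place of $M$, then decreases $f$ by at least $\rho(\min\{\bar\sigma e^{-M_1/2},\beta t(M_1')\})$. This proves the claim.

*Part 3: conclusion.* Let $\mathcal D_j$ be the event that some iteration $k\ge j$ decreases $f$ by at least $\delta$. Parts 1 and 2 and the strong Markov property give

$$\mathbb P(\mathcal D_j\mid\mathcal F_k)\ge p/2\qquad\text{whenever }k\ge j\text{ and }x_k\in B(\bar x;r/16).$$

By Lévy's zero–one law [18], the left-hand side converges almost surely, as $k\to\infty$, to the indicator of $\mathcal D_j$. So, almost surely, if the ball is visited infinitely often, then every $\mathcal D_j$ occurs. The nonincreasing sequence $f(x_k)$ then tends to $-\infty$, which contradicts the boundedness of $f$ on $\Omega\cap B(\bar x;r)$. ■

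When $\rho\equiv0$, the algorithm uses only comparisons. The theorem then applies to $\phi\circ f$ for any fixed strictly increasing $\phi$, and so it also excludes some Clarke stationary points. For example, if $f(x)=(e_1^\top x)^3$ on $\mathbb R^n$, then almost surely no critical point of $f$ is a limit point.

### 2.2 Asymptotic results when the steps are not damped

The damping kept the iterates near a descent point while the covariance recovered. Without it, we follow the recovery from one neighborhood to the next by letting the matrix $Q$ depend on the point.

**Theorem 2.2** *Consider the undamped version of Algorithm 2.1 under Assumption 2.1, where $\rho$ is a forcing function. Let $\Omega$ be closed, let $f$ be locally Lipschitz on $\Omega$, and let $T_\Omega^H(x)\ne\emptyset$ for all $x\in\Omega$. Denote by $X_*$ the set of Clarke stationary points. Almost surely, if $\{x_k\}$ is bounded, then for every $\epsilon>0$*

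$$\liminf_{J\to\infty}\frac1J\,\#\{k<J:\operatorname{dist}(x_k,X_*)<\epsilon\}\ge\frac{\eta}{\eta+\bar\eta}, \tag{9}$$

*and $\{x_k\}$ has a Clarke stationary limit point.*

**Proof.** It suffices to fix a rational $\epsilon>0$ and an integer $N$, and to work on the event $\{\sup_k\|x_k\|\le N\}$. The set

$$X=\{x\in\Omega:\ \|x\|\le N,\ \operatorname{dist}(x,X_*)\ge\epsilon\}$$

is compact and consists of descent points. We may assume that it is nonempty. Cover it by finitely many balls $B(\bar x_j;r_j/16)$ given by Lemma 2.1.

Let $I_k$ be the indicator of $\{x_k\in X\}$, and write $\langle b_k\rangle=J^{-1}\sum_{k<J}b_k$. We use the strong law for martingales [18]: if $b_k$ is $\mathcal F_{k+1}$-measurable and $\sup_k\mathbb Eb_k^2<\infty$, then $\langle b_k-\mathbb E_kb_k\rangle\to0$ almost surely. The letter $c$ denotes deterministic constants.

*Part 1: $\langle\sigma_k\rangle\to0$.* Fix $t\in(0,1)$. Since $f(x_k)$ is bounded from below, all but finitely many successes have $\sigma_k\le t$. Divide the iterations into blocks by cutting after each success. Within a block the step sizes decrease geometrically, so their sum is at most $\sigma_{\max}/(1-\beta)$. Every sufficiently late finite block either has all its step sizes at most $\sqrt t$, or has length at least $\ln(1/t)/(2\ln(1/\beta))$. Therefore

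$$\limsup\langle\sigma_k\rangle\le\sqrt t+c/\ln(1/t).$$

Now let $t\downarrow0$.

*Part 2: for every $M$, the iterations with $x_k\in X$ and $\Gamma_k\le M$ have density zero.* Take the smallest $t_0$ and $p_M$ over the finite cover. If such an iteration has $\sigma_k\le t_0$, then Lemma 2.3 and (5) give $\mathbb E_k\sigma_{k+1}\ge p_M\bar\sigma e^{-M/2}$. Thus

$$I_k\mathbf 1_{\{\Gamma_k\le M\}}\le\frac{\sigma_k}{t_0}+\frac{e^{M/2}}{p_M\bar\sigma}\,\mathbb E_k\sigma_{k+1}.$$

The average of the right-hand side tends to zero, by Part 1 and the strong law.

*Part 3: a moving potential.* Let $Q_j$ be the matrix $Q$ built for $\bar x_j$ in the proof of Theorem 2.1. Define

$$Q(x)=\sum_j\max\{0,\,r_j/8-\|x-\bar x_j\|\}\,Q_j+\min\{1,\operatorname{dist}(x,X)\}\,I.$$

This function is Lipschitz, positive definite everywhere, and equal to $I$ outside a bounded set. Hence

$$c^{-1}I\preceq Q(x)\preceq cI,\qquad Q(x')\preceq(1+c\|x'-x\|)\,Q(x).$$

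Put $V_k=\operatorname{tr}(Q(x_k)C_k^{-1})$ and $\theta_k=\operatorname{tr}(Q(x_k)\hat C_{k+1}^{-1})/V_k$. The ratio $\theta_k$ is a convex combination of numbers $u^\top P_ku$, with $\mathcal F_k$-measurable coefficients and unit vectors $u$. So $0\le\theta_k\le\|P_k\|$ and $\mathbb E_k\theta_k\le1+\bar\eta$. If $x_k\in X$, then Lemma 2.2 applies to every nonzero term of $Q(x_k)$ and gives $\mathbb E_k\theta_k\le1-\eta+c\sigma_k$.

For a positive integer $D$, let $\pi_k=V_k/(V_k+D)$. By (4),

$$V_{k+1}\le(1+c\|x_{k+1}-x_k\|)(\theta_kV_k+c).$$

Using $\ln(1+t)\le t$, we obtain, with $c$ independent of $D$,

$$\ln(V_{k+1}+D)-\ln(V_k+D)\le c\|x_{k+1}-x_k\|+\pi_k(\theta_k-1)+c/D. \tag{10}$$

The left-hand side telescopes, so its averages have a nonnegative lower limit. The right-hand side has bounded second moments, and its conditional expectation is at most

$$c\sigma_k+\bar\eta(1-I_k)-\eta\pi_kI_k+c/D.$$

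Since $V_k\ge e^{\Gamma_k}/c$, Part 2 gives $\langle(1-\pi_k)I_k\rangle\to0$. Averaging (10), and using Part 1 and the strong law, we find

$$\liminf\big(\bar\eta\langle1-I_k\rangle-\eta\langle I_k\rangle\big)\ge-c/D.$$

Letting $D\to\infty$ proves (9).

Finally, (6) shows that the descent points form a relatively open subset of $\Omega$. Thus $X_*$ is closed, and (9) gives a limit point in $X_*$. ■

## 3 A choice for the covariance update

It remains to exhibit a rule that satisfies Assumption 2.1 and is still able to contract the covariance. Let $\lambda>\mu\ge2$. From the $\mu$ best vectors, form the symmetric matrices

$$S=\frac1\mu\sum_{i\le\mu}z^{(i)}z^{(i)\top},\qquad U=\frac1{\mu(\mu-1)}\sum_{\substack{i,j\le\mu\\ i\ne j}}z^{(i)}z^{(j)\top}.$$

Define

$$G=S-(1-\kappa)I+KU,\qquad\mathsf P=I-aG+a^2G^2. \tag{11}$$

Then $\mathsf P\succeq\frac34I$ and $\mathsf P^{-1}=I+aG+O(a^2)$. For $\kappa=K=0$ this is, to first order in the learning rate $a$, the rank-$\mu$ update of CMA-ES [12] with equal weights. The cross term $U$ measures how much the selected steps agree with one another.

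Enlarging the variance in response to a systematic displacement is an established idea. It underlies the rank-one update of CMA-ES [13] and adaptive variance scaling [4]. A quadratic term that preserves positive definiteness is used in [16]. The related question of covariance collapse in adaptive Metropolis sampling is studied in [17]. What we add is an estimate that is uniform over all functions having a direction of monotonicity.

**Theorem 3.1** *Let $\lambda>\mu\ge2$, $\kappa\in(0,1]$, and*

$$K=\frac1\kappa\ln\frac e\kappa,\qquad0<a\le\frac\kappa{128}\Big(\frac\mu{Kn\lambda}\Big)^2. \tag{12}$$

*Then the rule (11) satisfies Assumption 2.1 with $\eta=a\kappa/4$ and $\bar\eta=a(1-\kappa/4)$. Theorems 2.1 and 2.2 therefore apply to it, and the right-hand side of (9) equals $\kappa/4$.*

**Proof.** The polynomial bound is clear. We estimate the terms of second and first order in turn.

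*The second-order term.* The variable $Y=\sum_{i\le\lambda}\|z^i\|^2$ is chi-square with $n\lambda$ degrees of freedom, so $\mathbb EY^2\le2(n\lambda)^2$. Both $\|S\|$ and $\|U\|$ are at most $Y/\mu$. Since $K\ge1$,

$$(\mathbb E\|G\|^2)^{1/2}\le1+\sqrt2\,(1+K)\,n\lambda/\mu\le4Kn\lambda/\mu.$$

By (12), for every ranking function,

$$a\,\mathbb E\|G\|^2\le\kappa/8. \tag{13}$$

*A one-dimensional inequality.* Let $R=\sqrt{2\ln(e/\kappa)}$, and let $\varphi$ be the standard normal density. Let $\zeta$ be a standard normal variable conditioned on $(\alpha,\infty)$, where $-\infty\le\alpha<\infty$, and let $\psi=\mathbb E\zeta\ge0$. We claim that

$$\mathbb E\zeta^2\ge1-R\psi-\kappa/8. \tag{14}$$

This is obvious for $\alpha=-\infty$. Otherwise $\psi=\varphi(\alpha)/\int_\alpha^\infty\varphi$, and integration by parts gives $\mathbb E\zeta^2=1+\alpha\psi$. So (14) holds if $\alpha\ge-R$. If $\alpha=-R-t$ with $t>0$, then $\psi\le2\varphi(\alpha)$, and (14) follows from

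$$t\psi\le2\varphi(R)\,te^{-Rt}\le\frac{2\varphi(R)}{eR}=\frac{2\kappa}{e^2\sqrt{2\pi}\,R}\le\frac\kappa8.$$

*The first-order term.* Condition on the set of indices of the $\mu$ selected vectors and on the pairs $(z^i,\xi^i)$ that were not selected. Denote the conditional expectation by $\mathbb E'$. Let $A$ be the set of pairs $(z,\xi)$ that would be ranked ahead of every unselected pair.

A given index set is the selected one exactly when each of its pairs lies in $A$. Hence the selected pairs, listed by original index, are conditionally independent, and each has the law of $(z,\xi)$ conditioned on $A$. Let $m$ and $m_2$ be the first two moments of $u^\top z$ under this law. Since $G$ does not depend on the order of the selected vectors,

$$\mathbb E'[u^\top Gu]=m_2-1+\kappa+Km^2. \tag{15}$$

For every $F$, the right-hand side is at least $\kappa-1$. With (13), this gives

$$\mathbb E[u^\top\mathsf Pu]\le1+a(1-7\kappa/8)\le1+\bar\eta.$$

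Now let $F$ be nonincreasing along $u$. Then $(z,\xi)\in A$ implies $(z+tu,\xi)\in A$ for all $t\ge0$. Given the label and the component of $z$ orthogonal to $u$, the variable $u^\top z$ is therefore a standard normal conditioned on an interval $(\alpha,\infty)$. Averaging (14) yields $m_2\ge1-Rm-\kappa/8$. Since $R^2=2K\kappa$,

$$\mathbb E'[u^\top Gu]\ge\frac{7\kappa}8+Km^2-Rm\ge\frac{7\kappa}8-\frac{R^2}{4K}=\frac{3\kappa}8.$$

Together with (13), this gives $\mathbb E[u^\top\mathsf Pu]\le1-a\kappa/4$. ■

The theorem covers the population sizes $\lambda=4+\lfloor3\ln n\rfloor$ and $\mu=\lfloor\lambda/2\rfloor$ used in [6]. For fixed $\kappa$ and $\mu/\lambda$, the bound on $a$ has order $n^{-2}$.

The coefficient $K$ is nearly the smallest one compatible with (3).

**Proposition 3.1** *Fix $\lambda>\mu\ge2$. If a rule of the form (11), with $a,\kappa>0$ and $K\ge0$, satisfies (3), then $K\ge(\frac12-o(1))\,\kappa^{-1}\ln(1/\kappa)$ as $\kappa\to0$.*

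**Proof.** Let $F=0$ on $\{u^\top z>-h\}$ and $F=+\infty$ elsewhere. Let $\psi$ be the mean of a standard normal conditioned on $(-h,\infty)$. For small $\kappa$, choose $h\ge1$ with $h\psi=2\kappa$. Then $h^2\sim2\ln(1/\kappa)$.

With a probability $q$ that tends to one, the best unselected vector has $F=0$. In that case $m=\psi$ and $m_2=1-h\psi$ in (15). Otherwise the law of $u^\top z$ is a mixture of the conditioned and the unconditioned normal laws, so $0\le m\le\psi$ and $m_2\le1$. Hence

$$\mathbb E[u^\top Gu]\le\kappa-2q\kappa+K\psi^2.$$

Since $\mathsf P\succeq I-aG$, condition (3) forces this quantity to be positive. Thus $K>(2q-1)h^2/(4\kappa)$. ■

## 4 Two examples

The first example shows that (11) contains no hidden bound on the condition number, and that the density hypothesis of [6] can fail for it. The second shows that convergence is not a consequence of the inflation $\kappa$, the damping, and sufficient decrease alone.

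**Proposition 4.1** *Let $n\ge2$ and $\Omega=\mathbb R^n$. Consider either version of Algorithm 2.1, with $\rho(t)=t^2$ and the rule (11)–(12).*

*(a) Let $\lambda\ge2\mu$, $\kappa\le1/2$, $f(x)=|e_1^\top x|$, and $x_0=0$. Almost surely, the condition number of $C_k$ grows at least exponentially and every refining direction is orthogonal to $e_1$.*

*(b) Let $(\lambda,\mu)=(3,2)$, $\kappa=1/10$, and $f(x)=e_1^\top x$, and delete the term $KU$ from $G$. Almost surely, the iterates converge to a nonstationary point.*

**Proof.** Let $w$ and $u$ be the unit vectors along $C_k^{1/2}e_1$ and $C_k^{-1/2}e_2$. They are orthogonal. The ranking is by $|w^\top z|$ in (a) and by $w^\top z$ in (b). The bound (13) holds in both cases.

In (a), symmetry of signs gives $\mathbb E_k[w^\top Uw]=0$. The sum of the $\mu$ smallest numbers $(w^\top z^i)^2$ is at most the sum of the minima of $\mu$ disjoint pairs. For independent standard normals, $\mathbb E\min\{\zeta_1^2,\zeta_2^2\}=1-2/\pi$. Hence $\mathbb E_k[w^\top Gw]\le\kappa-2/\pi$.

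In (b), the median of three standard normals has second moment $1-\sqrt3/\pi$. By symmetry, their minimum has second moment $1+\sqrt3/(2\pi)$. Hence $\mathbb E_k[w^\top Gw]=\kappa-\sqrt3/(4\pi)$.

In both cases, $\mathbb E_k[w^\top Gw]+\kappa/8$ is at most a negative constant. Since $(1-t+t^2)(1+t+t^2)\ge1$ for all real $t$, we have $\mathsf P^{-1}\preceq I+aG+a^2G^2$. Moreover,

$$e_1^\top C_{k+1}e_1\le(w^\top P_k^{-1}w)\,e_1^\top C_ke_1.$$

By (13), $\mathbb E[e_1^\top C_ke_1]$ therefore decreases geometrically.

The $u$-components of the ranked vectors are independent standard normals, so $\mathbb E_k[u^\top Gu]=\kappa$. By (4) and (13),

$$\mathbb E_k[e_2^\top C_{k+1}^{-1}e_2]\le(1-7a\kappa/8)\,e_2^\top C_k^{-1}e_2+\bar\sigma^{-2}.$$

Thus $\mathbb E\|C_k^{-1/2}e_2\|^2$ is bounded. By Markov's inequality and the Borel–Cantelli lemma, there is a $\gamma\in(0,1)$ such that almost surely, for all large $k$,

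$$\|C_k^{1/2}e_1\|\le\gamma^k,\qquad\|C_k^{-1/2}e_2\|\le k,\qquad\max_i\|z_k^i\|\le k.$$

In particular, $\sigma_k^{\rm ES}\ge\|C_k\|^{1/2}\ge1/k$, and the condition number of $C_k$ is at least $k^{-2}\gamma^{-2k}$.

The trial step is $s_kb_k/\sigma_k^{\rm ES}$, where $b_k=C_k^{1/2}\sum_{i\le\mu}\omega^iz_k^{(i)}$. For large $k$ we have $|e_1^\top b_k|\le k\gamma^k$.

For (a), condition on $\mathcal F_k$, on the labels, and on the components of the samples orthogonal to $u$. Then $\|C_k^{-1/2}e_2\|\,e_2^\top b_k$ is normal with variance $\sum_i(\omega^i)^2\ge1/\mu$. The probability that its absolute value is below $k^{-2}$ is at most $\sqrt\mu\,k^{-2}$. By Borel–Cantelli, $\|b_k\|\ge k^{-3}$ for all large $k$. Thus $e_1^\top b_k/\|b_k\|\to0$.

For (b), a success requires $\sigma_k^2\le s_k|e_1^\top b_k|/\sigma_k^{\rm ES}$. For large $k$ this implies $\sigma_k\le k^2\gamma^k$, and so $\|x_{k+1}-x_k\|\le k^3\gamma^k$. The iterates therefore converge, while $f$ has no stationary point. ■

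## 5 Conclusions

For Gaussian sampling, the density hypothesis of [6] can be replaced by a condition on a single covariance update, and a modified rank-$\mu$ update satisfies that condition. The covariance may then degenerate exponentially fast at a solution, but it recovers near descent points. With damped steps, almost surely every feasible limit point satisfying the local regularity assumptions of [6] is Clarke stationary. This holds for the barrier and projection approaches, with or without a forcing function.

The results are asymptotic, the bound on the learning rate is conservative, and we make no claim about numerical performance. The optional search step and the added positive generators of [6] are not covered. We do not know whether all limit points are stationary in the undamped version.

## References

[1] Y. Akimoto, A. Auger, T. Glasmachers, and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM J. Optim.*, 32:1402–1429, 2022.

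[2] C. Audet, P.-Y. Bouchet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. *Optim. Lett.*, 19, 2025.

[3] C. Audet and J. E. Dennis Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.*, 17:188–217, 2006.

[4] P. A. N. Bosman, J. Grahl, and F. Rothlauf. SDR: A better trigger for adaptive variance scaling in normal EDAs. In *Proceedings of GECCO*, pages 492–499, 2007.

[5] Y. Diouane, S. Gratton, and L. N. Vicente. Globally convergent evolution strategies. *Math. Program.*, 152:467–490, 2015.

[6] Y. Diouane, S. Gratton, and L. N. Vicente. Globally convergent evolution strategies for constrained optimization. *Comput. Optim. Appl.*, 62:323–346, 2015. Numbering follows the preprint of July 10, 2014.

[7] A. Gissler. *Linear Convergence of Evolution Strategies with Covariance Matrix Adaptation*. PhD thesis, Institut Polytechnique de Paris, 2024.

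[8] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[9] T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation*, 28:27–53, 2020.

[10] T. Glasmachers and O. Krause. Convergence analysis of the Hessian estimation evolution strategy. *Evolutionary Computation*, 30:27–50, 2022.

[11] D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

[12] N. Hansen, S. D. Müller, and P. Koumoutsakos. Reducing the time complexity of the derandomized evolution strategy with covariance matrix adaptation (CMA-ES). *Evolutionary Computation*, 11:1–18, 2003.

[13] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9:159–195, 2001.

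[14] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[15] R. Kimura and Y. Akimoto. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.

[16] W. Lin, M. Schmidt, and M. E. Khan. Handling the positive-definite constraint in the Bayesian learning rule. In *Proceedings of ICML*, 2020.

[17] M. Vihola. Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.*, 16:45–75, 2011.

[18] D. Williams. *Probability with Martingales*. Cambridge University Press, Cambridge, 1991.
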